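# Generalized Tensor Completion with Unknown Non-Random Missingness and No Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study completion of a $d\times d\times d$ tensor of fixed CP rank from exponential family data, when the chance of seeing an entry is a function of its latent value. Zhang, Cai, Sun and Zhang (2025) stated a local error bound for a logistic mechanism, assuming only that the slice averages of the observation probabilities are not too small. We show that this assumption does not identify the tensor. It does so, after truncating the probabilities, when the latent features have densities with connected supports. The mechanism can then be unknown, discontinuous, and zero on most of the tensor. For this setting we give a reweighted alternating algorithm that converges geometrically from $d^{1+a}$ observations, for any fixed $a>0$. It attains the minimax rate in Frobenius norm, with no logarithmic loss, and in maximum norm, including at entries that can never be observed. From $d^{3/2}\log^3d$ observations it runs in polynomial time without a warm start.

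## 1 Introduction

Multiway data such as ratings indexed by user, item and context are mostly unobserved, and low-rank models are the usual tool for predicting the rest. Most of the theory assumes that all entries are equally likely to be seen. In practice the latent value often decides what is recorded. A user may never rate an item whose appeal is below some threshold, so that whole regions of the tensor have probability zero.

Zhang et al. (2025) model this by observing entry $\omega$ with probability $\mathrm{logit}^{-1}(b_0+b_1\mathcal X^*_\omega)$. Let $\bar p$ be the smallest slice average of these probabilities and $\lambda$ the order of the CP weights. Up to factors depending on the exponential family, their Theorems 1 and 2 state that alternating maximization from a warm start converges geometrically to error $\sqrt{d\log d}/(\lambda\sqrt{\bar p})$. The attraction of this statement is that individual probabilities may be extreme.

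In that generality the statement needs repair. Proposition 2 exhibits two well separated tensors that meet their conditions and cannot be told apart. Our main structural result, Theorem 3, supplies the missing hypothesis. If the latent features have densities with connected supports, any fixed visible fraction of each slice determines the whole tensor stably. Without connectedness, a visible fraction above $1/2$ suffices, and $1/2$ is sharp.

We then construct an estimator with the following guarantees. Here $p$ is a truncated slice average, which can be taken equal to $\bar p$ whenever the largest probability is $O(\bar p)$.

| | Zhang et al. (2025) | Theorem 1 | Theorem 2 |
|---|---|---|---|
| Mechanism | logistic | unknown, may vanish | unknown, may vanish |
| Warm start | needed | needed | not needed |
| Sampling level | $d^{-3/2}\log^4d$ | $d^{-2+a}$ | $d^{-3/2}\log^3d$ |
| Signal $\lambda\sqrt p$ | $d^{3/4}\log^2d$ | $d^{(1+a)/2}$ | $d^{3/4}\log^{3/2}d$ |
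| Factors | nearly orthogonal | well conditioned | well conditioned |
| Error | $\sqrt{d\log d}/(\lambda\sqrt{\bar p})$ | $\sqrt d/(\lambda\sqrt p)$ | $\sqrt d/(\lambda\sqrt p)$ |
| Entrywise bound | none | minimax | minimax |

### 1.1 Related literature

One body of work treats uniform sampling. Polynomial-time recovery from about $d^{3/2}$ entries was obtained by Jain and Oh (2014), Barak and Moitra (2016), Xia et al. (2021) and Cai et al. (2022). Ma and Xia (2024) showed that an oracle initialization lowers the sample requirement.

A second concerns unequal probabilities with a common lower bound. Cheng and Ge (2018) reweight the observed entries of a matrix by a convex program, and we borrow that idea. Our initialization also uses a semidefinite norm in the style of Barak and Moitra (2016), the degree normalization of Hsieh et al. (2023), the logarithmic objective of proportional fairness (Kelly, 1997), and exhaustive sampling (Arora et al., 1999).

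The closest work allows value-dependent missingness. The guarantees of Ma and Chen (2019), Yang et al. (2021), Bhattacharya and Chatterjee (2022) and Chen et al. (2026) need positive probabilities. Agarwal et al. (2023) avoid positivity for matrices by using fully observed submatrices. Liu et al. (2024) prove uniqueness and local convexity for positive semidefinite matrices whose nonnegative entries are all seen, and support their initialization empirically. They and Bishop and Yu (2014) propagate information along chains of blocks, as we do in Theorem 3. We know of no earlier rate-optimal or polynomial-time guarantee for recovering a whole tensor under an unknown mechanism that may vanish.

### 1.2 Notation

The dimensions satisfy $d_1,d_2,d_3\asymp d=\max_sd_s$, and $N=d_1d_2d_3$. Products and functions of tensors act entrywise. For tensors, $\langle A,B\rangle=N^{-1}\sum_\omega A_\omega B_\omega$ and $\|A\|^2=\langle A,A\rangle$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or operator norm. The largest absolute entry is $\|\cdot\|_\infty$.

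A parameter $\Theta=(U,V,W)$ consists of three matrices with $R$ columns and rows $u_i,v_j,w_k$. With $*$ the entrywise product, put
$$z_{jk}=v_j*w_k,\qquad X(\Theta)_{ijk}=u_i^\top z_{jk},\qquad \|\Theta\|^2=(\|U\|_F^2+\|V\|_F^2+\|W\|_F^2)/d.$$
We write $\dot X_\Theta(E)$ and $\ddot X_\Theta(E)$ for the first two derivatives of $X$ at $\Theta$ in a direction $E=(\alpha,\beta,\gamma)$. Constants $c,C$ do not depend on $d$ or on the mechanism, and $d$ is taken large.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplement.

## 2 Model and Estimation

The responses $\mathcal Y_\omega$ are independent, with densities proportional to $\exp[\{y\mathcal X^*_\omega-\psi(\mathcal X^*_\omega)\}/\phi_0]$ relative to a base measure. We see $\mathcal Y_\omega$ when $\mathcal D_\omega=1$. The $\mathcal D_\omega$ are independent of each other and of the responses, and
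$$\Pr(\mathcal D_\omega=1)=\mathcal P_\omega=g(\mathcal X^*_\omega).$$
The function $g$ is unknown and may change with $d$. The target is $\mathcal X^*=LX^*$, where $X^*=X(\Theta^*)$ and $\|\Theta^*\|_\infty\le\mu$. The rank $R$, the constant $\mu\ge1$ and the order of magnitude $L$ of the entries are given.

We standardize the data and the cumulant function:
$$Y=\frac{\mathcal Y-\psi'(0)}{L\psi''(0)},\qquad \Psi(x)=\frac{\psi(Lx)-\psi(0)-Lx\psi'(0)}{L^2\psi''(0)},\qquad \sigma^2=\frac{\phi_0}{L^2\psi''(0)}.$$
Outside $[-R\mu^3,R\mu^3]$ we continue $\Psi$ with constant second derivative. Then $Y=\Psi'(X^*)+\xi$ with centered noise $\xi$. Fix a level $p\in(0,1]$, and let $m=pd^2$ and $\mathcal C=\{\Theta:\|\Theta\|_\infty\le4\mu^3\}$.

**Weights.** A tensor $Q$ is *admissible* for a mask $\mathcal D'$ if $0\le Q\le\mathcal D'$ and each of its three marginal matrices, such as $G_{ij}=\sum_kQ_{ijk}$, satisfies:

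- (A1) all row and column sums are at most $2m$;
- (A2) all entries are at most $f=2pd+10\log d$;
- (A3) $G$ is within $\sqrt m\log d$, in operator norm, of a matrix with entries in $[0,pd]$.

These constraints are convex. The *weights at $\Theta$* are an admissible $Q$ that maximizes
$$\Lambda(Q,\Theta)=\min_{\|E\|=1}\big\{\langle Q/p,\dot X_\Theta(E)^2\rangle+\Gamma_\Theta(E)\big\}.\tag{1}$$
Here $\Gamma_\Theta(E)=d^{-2}\{\|\mathrm{diag}(V^\top\beta)\|^2+\|\mathrm{diag}(W^\top\gamma)\|^2\}$, with diag the vector of diagonal entries. This term removes the scaling ambiguity. Maximizing (1) is a semidefinite program.

A *sweep* at $\Theta$ computes these weights and replaces each $u_i$ by
$$\arg\min_{\|u\|_\infty\le4\mu^3}\ \sum_{j,k}Q_{ijk}\{\Psi(u^\top z_{jk})-Y_{ijk}u^\top z_{jk}\}.\tag{2}$$
It updates the $v_j$ and $w_k$ in the same way, all from the old $\Theta$.

> **Algorithm 1** (tuning constants $a,r_0$).
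> 1. Let $K=\lfloor1/a\rfloor+1$ and $T=2K+2$. Assign each observed entry independently and uniformly to a fold $0,\dots,T-1$. Compute $\Theta^{\rm init}$ from fold 0.
> 2. Apply one sweep on each of folds $1,\dots,K$, giving $\Theta^{(0)}$.
> 3. Let $Q$ be the weights at $\Theta^{(0)}$ on fold $K+1$. On $\mathcal B=\{\Theta\in\mathcal C:\|\Theta-\Theta^{(0)}\|_\infty\le r_0\}$, minimize
> $$\ell(\Theta)=\langle Q/p,\Psi(X(\Theta))-YX(\Theta)\rangle+\Gamma_{\Theta^{(0)}}(\Theta-\Theta^{(0)})$$
> over $U$, $V$ and $W$ in turn. Call the result of $t$ cycles $\Theta^{(t)}$.
> 4. Apply one sweep on each remaining fold, giving $\hat\Theta$. Return $\hat{\mathcal X}=LX(\hat\Theta)$.

**Initialization.** Let $\mathcal F$ be the set of tensors $F_{ijk}=x_{ij}^\top y_k$, where the vectors have any dimension, have length at most one, and satisfy $x_{ij}^\top x_{i'j'}=x_{ij'}^\top x_{i'j}$. The norm $\mathcal N(A)=\sup_{F\in\mathcal F}\langle A,F\rangle$ is the value of a semidefinite program in their Gram matrix. Let $\mathbb G\subset[-\mu,\mu]^R$ be a finite $h$-net of this cube.

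> **Algorithm 2** (fold 0, tuning constant $h$).
> 1. Maximize $\sum_\omega\log(h+H_\omega)$ over admissible $Q$ and tensors $0\le H\le1$ with $\mathcal N(Q/p-H)\le1/\log d$.
> 2. Minimize $\mathcal N(QY/p-Z)$ over $\|Z\|_\infty\le\max_{|x|\le R\mu^3}|\Psi'(x)|$. Put $\Phi(\Theta)=\langle H,\Psi(X(\Theta))\rangle-\langle Z,X(\Theta)\rangle$, and write it as the average of its terms $\Phi_{ijk}(u_i,v_j,w_k)$.
> 3. With $n=\lceil\sqrt{\log d}\rceil$, draw independent uniform indices $j_l,k_l,k'_l$ for $l\le n$. For every guess $(\bar v_l,\bar w_l,\bar w'_l)_{l\le n}\in\mathbb G^{3n}$, choose rows in $\mathbb G$ successively: $u_i$ minimizes $\sum_l\Phi_{ij_lk_l}(\cdot,\bar v_l,\bar w_l)$, then $v_j$ minimizes $\sum_{i,l}\Phi_{ijk'_l}(u_i,\cdot,\bar w'_l)$, then $w_k$ minimizes $\sum_{i,j}\Phi_{ijk}(u_i,v_j,\cdot)$.
> 4. Return the candidate with the smallest $\Phi$.

There are $d^{o(1)}$ guesses. As is customary, we treat these convex programs of polynomial size as solved exactly and count each as a polynomial-time step.

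## 3 Theory

### 3.1 Error bound for the iterates

Write $LX(\Theta)=\sum_r\lambda_r\mathbf u_r\circ\mathbf v_r\circ\mathbf w_r$ with unit vectors. After the best matching of labels and signs, define
$$\mathrm{err}(\Theta)=\max_r\Big\{\|\mathbf u_r-\mathbf u_r^*\|,\ \|\mathbf v_r-\mathbf v_r^*\|,\ \|\mathbf w_r-\mathbf w_r^*\|,\ \frac{|\lambda_r-\lambda_r^*|}{\lambda_r^*},\ \frac{\|X(\Theta)-X^*\|}{\|X^*\|}\Big\}.$$

**Condition 1.** $R$ is fixed, $\|\Theta^*\|_\infty\le\mu$, and the eigenvalues of $U^{*\top}U^*/d_1$, $V^{*\top}V^*/d_2$ and $W^{*\top}W^*/d_3$ are at least $\mu^{-2}$.

Thus $\lambda_r^*\asymp\lambda:=Ld^{3/2}$. The components need not be close to orthogonal.

**Condition 2.** For a constant $\mu'$ and all $|x|\le R\mu^3L$, we have $1/\mu'\le\psi''(x)/\psi''(0)\le\mu'$, and the centered response at $x$ has sub-exponential norm at most $\mu'\sqrt{\phi_0\psi''(0)}$.

This covers Gaussian data at every signal strength, and Bernoulli, binomial and Poisson data with $L=O(1)$.

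**Condition 3.** For constants $J$ and $\delta>0$, each set $\{x:g(x)\ge t\}$ is a union of at most $J$ intervals, and the average of $\min(\mathcal P,p)$ over every slice is at least $\delta p$.

Monotone and U-shaped mechanisms qualify, as do logistic functions of polynomials of bounded degree. If $\max\mathcal P=O(\bar p)$, we can take $p=\bar p$. In particular this is possible whenever $\bar p$ is bounded below, however steep $g$ is.

**Condition 4.** One of the following holds.

- (a) In each mode, the empirical distribution of the true rows converges weakly to a law whose density is positive exactly on a connected open subset of $\mathbb R^R\setminus\{0\}$.
- (b) These three distributions converge weakly to laws with densities, and $\delta>1/2$.
- (c) $\min\mathcal P\ge\delta p$.

For $R\ge2$, excluding the origin in (a) is no restriction. For example, take independent rows uniform on an annulus around the origin, and observe only the entries with $|X^*_\omega|\le t$, each with probability $p$. Conditions 3 and 4(a) then hold almost surely for every fixed $t>0$. For small $t$, nearly all entries have probability zero.

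**Theorem 1.** *Suppose Conditions 1–4 hold and, for a fixed $a>0$,*
$$m\ge(1+\sigma^2)d^a.\tag{3}$$
*There are constants $\varepsilon_0,r_0,C>0$ and $\rho\in(0,1)$ with the following property. Let $\Theta^{\rm init}$ use only fold 0, and satisfy $\|\Theta^{\rm init}\|_\infty\le2\mu$ and $\mathrm{err}(\Theta^{\rm init})\le\varepsilon_0$ with probability $1-o(1)$. Then, with probability $1-o(1)$, for all $t\ge0$,*
$$\mathrm{err}(\Theta^{(t)})\le C\rho^t\,\mathrm{err}(\Theta^{\rm init})+C\sqrt{\frac{\phi_0\,d}{\psi''(0)\,p\,\lambda^2}}.$$
*If step 3 runs until $\rho^t\le\sigma/\sqrt m$, then with probability $1-o(1)$,*
$$\mathrm{err}(\hat\Theta)\le C\sqrt{\frac{\phi_0\,d}{\psi''(0)\,p\,\lambda^2}},\qquad \|\hat{\mathcal X}-\mathcal X^*\|_\infty\le C\sqrt{\frac{\phi_0\log d}{\psi''(0)\,p\,d^2}}.\tag{4}$$

The two rates in (4) equal $\sigma/\sqrt m$ and $L\sigma\sqrt{\log d/m}$. The next theorem supplies the starting point.

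**Theorem 2.** *Suppose Conditions 1–4 hold and $m\ge(1+\sigma^2)\sqrt d\log^3d$. For a small enough constant $h$, the output of Algorithm 2 meets the requirements of Theorem 1. Hence a polynomial-time estimator satisfies (4) with probability $1-o(1)$. If running time is unrestricted, (3) suffices for (4) without a warm start.*

To compare with Zhang et al. (2025), read their incoherence condition as a small bound on absolute inner products. If the entries of $\mathcal X^*$ are bounded, or the data are Gaussian with $b_1^*=0$, their probabilities are all of the same order. Their conditions then imply those of Theorem 2, with $p=\bar p$ and Condition 4(c). In these cases we remove both the warm start and the factor $\sqrt{\log d}$, with no distributional assumption on the factors. Conditions 4(a) and 4(b) address extreme probabilities.

A standard argument shows that neither rate can be improved.

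**Proposition 1.** *Let $g\equiv p$, assume Condition 2 and (3), and suppose some $\Theta^*$ satisfies Condition 1 with $\mu/2$ in place of $\mu$. For any estimator and either loss in (4), there is a tensor satisfying Conditions 1–4 at which the loss exceeds $c$ times the stated rate with probability at least $1/2$.*

### 3.2 When slice averages suffice

Put $H^*=\min(\mathcal P/p,1)$. Conditions 3 and 4 enter Theorems 1 and 2 only through the next inequality.

**Theorem 3.** *Under Conditions 1, 3 and 4 there is $\kappa>0$ such that, for large $d$,*
$$\langle H^*,(X(\Theta)-X^*)^2\rangle\ge\kappa\|X(\Theta)-X^*\|^2\quad\text{whenever }\|\Theta\|_\infty\le2\mu.\tag{5}$$
*The constant depends on $g$ and $p$ only through $J$ and $\delta$.*

Some hypothesis like Condition 4 is necessary.

**Proposition 2.** *(i) There are two rank-one Bernoulli models that satisfy Conditions 1–3 of Zhang et al. (2025), share the same logistic mechanism, and admit a common warm start, such that every estimator of $\mathbf u_1^*$ errs by at least $0.02$ with probability at least $1/2-o(1)$ in one of them. Hence their Theorem 1 does not hold as stated.*

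*(ii) Consistent estimation can be impossible if Condition 4(b) allows $\delta=1/2$, or if Condition 4(a) allows the origin when $R=1$.*

Truncation costs little even for logistic mechanisms that are both sparse and steep. Suppose $|b_1^*|L=O(\log d)$, Condition 4(a) holds, and all rows lie in the supports of the limit laws. Then Condition 3 holds with $p=\bar p\,d^{-\varepsilon}$ for every fixed $\varepsilon>0$. Indeed, each slice has an entry with probability at least $\bar p$. As $\log g$ is $|b_1^*|$-Lipschitz, moving the other two rows by a small constant lowers this probability by a factor of at most $d^\varepsilon$. A fixed fraction of the rows lie that close.

### 3.3 Key technical challenges

The first difficulty is that no inverse weighting can restore entries of probability zero. We use the fact that nearby latent features have similar visible sets. This yields overlapping visible boxes, whose factorizations must agree along a connected support. The boxes miss a small set of rows, which we absorb using constants that do not depend on the covering.

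The second is that nonzero probabilities can differ by polynomial factors. The ideal weights $\min(1,p/\mathcal P)$ would correct this, but they are unknown. We use them only as a feasible point of (1) and of Algorithm 2.

The third is that a start which is accurate on average may have very inaccurate rows. Constraint (A3) makes each sweep shrink the concentrated part of the error by a factor $O(\log d/\sqrt m)$. After finitely many sweeps all rows are accurate, and the loss is strongly convex nearby even when $m=d^a$.

### 3.4 Estimation of $b_0$ and $b_1$

The metric of Zhang et al. (2025) also includes the logistic coefficients. Let $(\hat b_0,\hat b_1)$ come from the logistic regression of $\mathcal D$ on $\hat{\mathcal X}$, using all entries.

**Proposition 3.** *In the setting of (4), let $g$ be logistic with $b_0^*\le C$, $|b_1^*|L\le C$ and $p\asymp\bar p$. Suppose the empirical variance of the entries of $X^*$ is bounded below. Then*
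$$|\hat b_0-b_0^*|+L|\hat b_1-b_1^*|\le C|b_1^*|L\sigma/\sqrt m+o_P(m^{-1/2}).$$

Under their scaling, where $\phi_0$ and $\psi$ are fixed, $|b_1^*|\asymp1$ and $|b_0^*|\asymp L$, both relative errors are therefore $O(\sigma/\sqrt m)$.

## 4 Discussion

Slice averages, together with a condition on the latent features, give optimal recovery under a value-dependent mechanism that is neither known nor positive. The result has limits. The rank is fixed, the constant $\kappa$ is not explicit, and Condition 2 excludes binary or count data with diverging natural parameters. The radius $\varepsilon_0$ is a small constant, whereas Zhang et al. (2025) state radius $1/2$. Our algorithm is much heavier than theirs, and we have not implemented it. Finally, Proposition 1 is a worst-case statement over mechanisms. A steep mechanism may carry further information about the tensor, and using it without knowing $g$ is left open.

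## Supplement: Proofs

### S1 Stability of factorizations

A *version* $\Theta^\circ$ of $\Theta^*$ is obtained by permuting the components and rescaling the three columns of each by factors with product one. For a version in $\mathcal C$, these factors are bounded above in absolute value, and hence below. So its normalized Gram matrices are bounded below, and $\mathrm{err}(\Theta)\le C\|\Theta-\Theta^\circ\|$ for $\Theta\in\mathcal C$.

Call an index set $I$ *rich* if $d^{-1}\sum_{i\in I}u_i^*u_i^{*\top}\succeq c_0\mathbf I$, and likewise in the other modes. The next lemma is a quantitative form of the classical uniqueness of CP decompositions.

**Lemma S1.** *Let $I_1,I_2,I_3$ be rich, $\|\Theta\|_\infty\le2\mu$, and $\|(X(\Theta)-X^*)1_{I_1\times I_2\times I_3}\|\le e$ with $e$ small enough. With constants depending on $c_0$:*

*(a) There are $R\times R$ matrices $M_s$ with $\|M_s\|,\|M_s^{-1}\|\le C$ such that $\|(U-U^*M_1)_{I_1}\|_F\le Ce\sqrt d$, and likewise for $V$ and $W$.*

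*(b) For any bounded $M_s$ satisfying these three approximations, $\mathcal T=X(M_1,M_2,M_3)$ is within $Ce$ of the $R\times R\times R$ diagonal tensor with unit diagonal.*

*(c) If the $I_s$ are the full index sets, some version satisfies $\|\Theta-\Theta^\circ\|\le Ce$ and $\|\Theta^\circ\|_\infty\le3\mu^3$.*

*Proof.* (a) Let $\mathbf Z,\mathbf Z^*$ have rows $z_{jk},z^*_{jk}$ for $(j,k)\in I_2\times I_3$. The matrix $\mathbf Z^{*\top}\mathbf Z^*$ is an entrywise product of two Gram matrices, so it is at least $c_0^2d^2\mathbf I$. Multiply the unfolding $U_{I_1}\mathbf Z^\top-U^*_{I_1}\mathbf Z^{*\top}$ by $\mathbf Z^*(\mathbf Z^{*\top}\mathbf Z^*)^{-1}$. This gives $\|U_{I_1}B-U^*_{I_1}\|_F\le Ce\sqrt d$ with $\|B\|\le C$. Richness and $\|U\|\le C\sqrt d$ force $\|B^{-1}\|\le C$. Take $M_1=B^{-1}$.

(b) On the box, $X(U^*M_1,V^*M_2,W^*M_3)$ is within $Ce$ of $X(\Theta)$, and hence of $X^*$. Its difference from $X^*$ is the image of $\mathcal T$ minus the diagonal tensor under $U^*_{I_1}\otimes V^*_{I_2}\otimes W^*_{I_3}$. This map has smallest singular value at least $(c_0d)^{3/2}$.

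(c) Let $x_t,y_t$ be the $t$th columns of $M_1^{-1},M_2^{-1}$. Both have length of order one. By (b) applied to slice $t$, the matrix $x_ty_t^\top$ is within $Ce$ of the diagonal matrix formed from row $t$ of $M_3$. Let $\pi(t)$ index the coordinate of $x_t$ that is largest in absolute value. Then all other coordinates of $y_t$ are $O(e)$. The same follows for $x_t$, and then for row $t$ of $M_3$.

Since $M_1$ is well conditioned, $\pi$ is a permutation. So the $M_s$ are within $Ce$ of matrices supported on the positions $(t,\pi(t))$, with entries $1/x_{t\pi(t)}$, $1/y_{t\pi(t)}$ and $x_{t\pi(t)}y_{t\pi(t)}$. These define $\Theta^\circ$. Its columns have root mean square at most $3\mu$, while the true columns have root mean square at least $1/\mu$. The scale factors are thus at most $3\mu^2$. ∎

### S2 Proof of Theorem 3

Under 4(c), take $\kappa=\delta$. Otherwise let $\nu_1,\nu_2,\nu_3$ be the limit laws. Put $\delta_0=\delta$ under (a) and $\delta_0=\delta-1/2$ under (b).

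Let $S=\{\omega:\mathcal P_\omega\ge\delta_0p/4\}$. It contains a fraction at least $\delta-\delta_0/4$ of each slice, and $H^*\ge(\delta_0/4)1_S$. An entry lies in $S$ exactly when $X^*_\omega$ lies in a certain union of at most $J$ intervals.

Put $e=\|(X(\Theta)-X^*)1_S\|$. We must show $\|X(\Theta)-X^*\|\le Ce$. The left side is bounded, so we may assume that $e$ is below any fixed constant. Statements about one mode apply to all three.

*Step 1: anti-concentration.* There is $\eta>0$ such that, for large $d$, all unit $x$ and all real $t$,
$$\frac{\#\{(j,k):|x^\top z^*_{jk}-t|\le\eta\}}{d_2d_3}\le\frac{\delta_0}{8J}.\tag{S1}$$
Otherwise take violations with $\eta\to0$ and $d\to\infty$, and a subsequence along which $(x,t)$ converges. By the portmanteau theorem, the zero set of the nonzero polynomial $x^\top(v*w)-t$ would have positive $\nu_2\otimes\nu_3$ measure. This contradicts absolute continuity.

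Taking $t=0$ gives, for every $i$ and every unit $x$,
$$\frac1{d_2d_3}\sum_{j,k}1_S(i,j,k)(x^\top z^*_{jk})^2\ge\eta^2\delta/2.\tag{S2}$$

*Step 2: visible boxes.* Fix $\varepsilon\le\delta_0/8$, to be chosen in Step 4. Take compact sets $K_s\subset\mathrm{supp}(\nu_s)\setminus\{0\}$ with $\nu_s(K_s)>1-\varepsilon$. Under (a) take them connected, by joining finitely many closed balls with paths inside the open set.

Let $2r$ be the least distance from these sets to the origin. Choose $\varrho\le r$ so that moving three rows by at most $4\varrho$ within $[-\mu,\mu]^R$ changes their entry by less than $\eta r$. Cover $K_s$ by finitely many open balls of radius $\varrho$ centered in $K_s$. A *cell* is the set of indices whose true rows lie in one ball, and the *core* is the union of the cells. By weak convergence and absolute continuity, for large $d$ every cell is rich for some $c_0>0$, and the core contains a fraction at least $1-\varepsilon$ of each mode.

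Call an entry of $S$ *deep* if its three indices are in the core and its value is more than $\eta r$ from every interval endpoint. Core rows have length at least $r$. By (S1), the deep entries fill a fraction at least
$$\delta-\delta_0/4-2J\cdot\delta_0/(8J)-2\varepsilon\ge\delta-3\delta_0/4$$
of each core slice. This is positive under (a) and exceeds $1/2$ under (b).

Call two first-mode cells $I,I'$, possibly equal, *linked* if $(I\cup I')\times I_2\times I_3\subset S$ for some cells $I_2,I_3$. Under (a), cells whose balls meet are linked: take a deep entry $(i,j,k)$ with $i\in I$, and cells containing $j$ and $k$. Since $K_1$ is connected, the graph of links is connected. Under (b), the slices of any $i\in I$ and $i'\in I'$ have deep entries at a common $(j,k)$, so all pairs are linked.

*Step 3: patching.* Apply Lemma S1(a) to the box of each link. If two links share a cell, their matrices differ by at most $Ce$, because that cell is rich. The graph is finite and connected, so one matrix $M_1$ serves all first-mode cells. Obtain $M_2$ and $M_3$ likewise.

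Put $\Theta'=(U^*M_1,V^*M_2,W^*M_3)$ and $E=\Theta-\Theta'=(\alpha,\beta,\gamma)$. The core rows contribute at most $Ce^2$ to $\|E\|^2$. Lemma S1(b), applied to any one box, gives
$$\|X(\Theta')-X^*\|_\infty\le Ce,\qquad\|M_1z'_{jk}-z^*_{jk}\|\le Ce.\tag{S3}$$

*Step 4: the remaining rows.* Write $C'$ for constants that do not depend on $\varepsilon$. For small $\varepsilon$, the core rows have Gram matrix at least $d_1\mu^{-2}\mathbf I/2$. So $\|M_s\|\le C'$ once $e$ is small. The first unfolding of $\mathcal T$ equals $M_1$ times a matrix of norm at most $C'$, and its $R$ singular values are at least $1/2$. Hence $\|M_1^{-1}\|\le C'$.

For every index $i$,
$$\alpha_i^\top z'_{jk}=\{X(\Theta)-X(\Theta')\}_{ijk}-u_i^\top(z_{jk}-z'_{jk}).$$
The last term is at most $C'(\|\beta_j\|+\|\gamma_k\|)$ in absolute value. By (S2) and (S3), for small $e$,
$$\|\alpha_i\|^2\le\frac{C'}{d_2d_3}\sum_{j,k}1_S(i,j,k)\{X(\Theta)-X(\Theta')\}_{ijk}^2+C'\|E\|^2.$$
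Sum over the at most $3\varepsilon d$ rows outside the core, divide by $d$, and add the core rows. This gives $\|E\|^2\le Ce^2+C'\varepsilon\|E\|^2$. Choose $\varepsilon\le1/(2C')$. Then $\|E\|\le Ce$, and (S3) completes the proof. ∎

### S3 Weights and noise

From now on we assume Conditions 1 and 2, together with (3) and (5).

We use the following matrix inequalities. Let $S_k$ be independent centered matrices whose dimensions sum to $n$, and let $v=\max\{\|\sum\mathbb ES_kS_k^\top\|,\|\sum\mathbb ES_k^\top S_k\|\}$. If $\|S_k\|\le b$, the matrix Bernstein inequality gives $\Pr(\|\sum S_k\|>t)\le n\exp\{-t^2/(2v+2bt/3)\}$. For fixed matrices with independent random signs, the term in $b$ can be dropped (Tropp, 2012). Also (Tropp, 2016),
$$\mathbb E\Big\|\sum S_k\Big\|\le C\sqrt{v\log n}+C\log n\,\big(\mathbb E\max_k\|S_k\|^2\big)^{1/2}.\tag{S4}$$

For fold $s$ with mask $\mathcal D^{(s)}$, define the ideal weights $Q^*=\mathcal D^{(s)}\min(1,p/\mathcal P)$. Their entries are independent, lie in $[0,1]$ and have means $pH^*/T$.

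Given the earlier folds, the entries of $\mathcal D^{(s)}$ remain independent, with means $0$ or $\mathcal P/(T-s\mathcal P)\le\mathcal P$. So the conditional means of $Q^*$ are at most $p$. Given also $\mathcal D^{(s)}$, the noise on fold $s$ keeps its original law. We may therefore treat the current iterate and its weights as fixed when bounding that noise.

**Lemma S2.** *$Q^*$ is admissible with probability $1-O(d^{-8})$.*

*Proof.* Chernoff bounds give (A1) and (A2). For a marginal $G$, the entries of $\mathbb EG$ lie in $[0,pd]$. Matrix Bernstein with $v\le m$ and $b=1$ gives (A3). ∎

**Lemma S3.** *There are constants $c_1,\varepsilon_1>0$ with the following property. Let $\Theta\in\mathcal C$ and a version $\Theta^\circ\in\mathcal C$ depend only on earlier folds, with $\|\Theta-\Theta^\circ\|\le\varepsilon_1$. Then, with probability $1-o(1)$, the weights at $\Theta$ satisfy $\Lambda(Q,\Theta)\ge c_1$.*

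*Proof.* By Lemma S2 it suffices to bound $\Lambda(Q^*,\Theta)$. We first claim that
$$\|E\|^2\le C\{\|\dot X_{\Theta^\circ}(E)\|^2+\Gamma_{\Theta^\circ}(E)\}.\tag{S5}$$
Contract $\dot X_{\Theta^\circ}(E)$ in modes 1 and 3 with the $r$th columns of $U^\circ(U^{\circ\top}U^\circ)^{-1}$ and $W^\circ(W^{\circ\top}W^\circ)^{-1}$. The result is $\beta_{\cdot r}+tV^\circ_{\cdot r}$ for a scalar $t$, and its length is at most $C\sqrt d\,\|\dot X_{\Theta^\circ}(E)\|$. Its inner product with $V^\circ_{\cdot r}$ bounds $t^2$ by the right side of (S5). This controls $\beta$, and $\gamma$ is symmetric. Contracting modes 2 and 3 then controls $\alpha$.

We have $\dot X_{\Theta^\circ}(E)=\dot X_{\Theta^*}(E')$ for some $E'$ with $\|E'\|\asymp\|E\|$. Applying (5) to $\Theta^*+tE'$ and letting $t\to0$ gives
$$\langle H^*,\dot X_{\Theta^\circ}(E)^2\rangle\ge\kappa\|\dot X_{\Theta^\circ}(E)\|^2.$$
Write $\dot X_{\Theta^*}(E')_\omega=x_\omega^\top\mathrm{vec}(E')$. Then $\|x_\omega\|\le C$ and $\|\sum_\omega x_\omega x_\omega^\top\|\le Cd^2$. Matrix Bernstein gives $\|\sum_\omega(Q^*_\omega-\mathbb EQ^*_\omega)x_\omega x_\omega^\top\|\le C\sqrt{m\log d}$ with probability $1-o(1)$. Since $pN\asymp dm$, uniformly in $E$,
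$$\langle Q^*/p,\dot X_{\Theta^\circ}(E)^2\rangle\ge(\kappa/T)\|\dot X_{\Theta^\circ}(E)\|^2-o(1)\|E\|^2.$$
With (S5), this shows $\Lambda(Q^*,\Theta^\circ)\ge c$.

Conditionally on earlier folds, Bernstein's inequality gives $\sum_{j,k}Q^*_{ijk}\|z_{jk}-z^\circ_{jk}\|^2\le C(m\varepsilon_1^2+\log d)$ for all $i$, and likewise in the other modes, with probability $1-o(1)$. Hence
$$\langle Q^*/p,\{\dot X_\Theta(E)-\dot X_{\Theta^\circ}(E)\}^2\rangle\le\{C\varepsilon_1^2+o(1)\}\|E\|^2.$$
Also $|\Gamma_\Theta(E)^{1/2}-\Gamma_{\Theta^\circ}(E)^{1/2}|\le C\varepsilon_1\|E\|$. The claim follows for small $\varepsilon_1$. ∎

Let $\|A\|_\diamond$ be the supremum of $\sum A_{ijk}x_iy_jt_k$ when any two of the three vectors have length at most one and the third has entries in $[-1,1]$.

**Lemma S4.** *For fixed admissible $Q$,*

*(a) $\mathbb E\|Q\xi\|_\diamond\le C(\sigma\log d)\sqrt m\log^2d$;*

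*(b) if $m\ge\sqrt d\log^3d$, then $\mathbb E\mathcal N(Q\xi/p)\le C(\sigma\log d)(d\log d)^{1/4}/\sqrt m$.*

*Both bounds hold for $Q^*-\mathbb EQ^*$ in place of $Q\xi$, without the factor $\sigma\log d$.*

*Proof.* We have $\mathbb E\|\xi\|_\infty\le C\sigma\log d$. By symmetrization and the contraction principle, it suffices to prove the bounds without that factor for $A=Q\chi$, where $\chi$ has independent random signs. Symmetrization also handles $Q^*$, since on the exceptional event of Lemma S2 both norms are at most $d^3$.

(a) Sorting coordinates writes a unit vector as $\sum_l\theta_lx^{(l)}/\sqrt l$, where $x^{(l)}$ has $l$ entries $\pm1$ and the rest zero. Here $\theta_l=\sqrt l\,(|x|_{(l)}-|x|_{(l+1)})\ge0$, and summation by parts gives $\sum_l\theta_l\le C\sqrt{\log d}$. So it suffices to show
$$\Sigma:=\sum_k\Big|\sum_{i,j}A_{ijk}x_iy_j\Big|\le C\sqrt{mll'}\log d$$
for all $\{0,\pm1\}$-valued $x,y$ with supports of sizes $l\le l'$.

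Let $\tau$ be the sum of $G_{ij}$ over the two supports. Then $\mathbb E\Sigma\le\min(\tau,\sqrt{d\tau})$, and (A3) gives $\tau\le pd\,ll'+\sqrt{mll'}\log d$. Whichever of these two terms is larger, $\mathbb E\Sigma\le2\sqrt{mll'}\log d$.

By bounded differences, $\Pr(\Sigma>\mathbb E\Sigma+t)\le e^{-t^2/(2\tau)}$, and $\tau\le2ml$ by (A1). There are at most $(2d)^{2l'}$ pairs $(x,y)$ of these sizes. Take $t=C\sqrt{mll'\log d}$. A union bound leaves failure probability at most $d^{-8}$, which proves (a).

(b) By Cauchy–Schwarz, every $F\in\mathcal F$ satisfies
$$\Big(\sum_\omega A_\omega F_\omega\Big)^2\le d\sum_k\sum_{i,j,i',j'}A_{ijk}A_{i'j'k}\,x_{ij}^\top x_{i'j'}.\tag{S6}$$
The terms with $(i,j)=(i',j')$ sum to at most $2dm$. By decoupling, the expected norm of a sign chaos without diagonal is at most a constant times that of the chaos in which the second signs are replaced by an independent copy (de la Peña and Giné, 1999, Theorem 3.1.1). Apply this, restore the diagonal, and use the symmetry in the definition of $\mathcal F$. The expected supremum of the sum in (S6) is then at most
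$$Cdm+C\,\mathbb E\sup\Big|\sum_k\sum_{i,j,i',j'}A_{ijk}A'_{i'j'k}\,x_{ij'}^\top x_{i'j}\Big|,\tag{S7}$$
where $A'$ is an independent copy of $A$.

Let $S_k$ have entry $A_{ijk}A'_{i'j'k}$ in row $(i,j')$ and column $(i',j)$. These matrices are independent and centered, and their entries are uncorrelated. Each is a Kronecker product up to permutation, so $\|S_k\|=\|A_{\cdot\cdot k}\|\|A'_{\cdot\cdot k}\|$.

Put $\tau_0=m^2/d$, $B_1=\tau_0\mathbf I+\sum_k\mathbb ES_kS_k^\top$ and $B_2=\tau_0\mathbf I+\sum_k\mathbb ES_k^\top S_k$. Both matrices are diagonal, with trace at most $5dm^2$ by (A1). So the supremum in (S7) is at most $5dm^2\|\sum_k\tilde S_k\|$, where $\tilde S_k=B_1^{-1/2}S_kB_2^{-1/2}$.

The matrices $\tilde S_k$ have $v\le1/\tau_0$. By (A2) and the tail bound for random signs, $\mathbb E\max_k\|A_{\cdot\cdot k}\|^4\le Cf^2\log^2d$. Now (S4) and $m\ge\sqrt d\log^3d$ give
$$\mathbb E\Big\|\sum_k\tilde S_k\Big\|\le C\sqrt{\frac{\log d}{\tau_0}}+\frac{Cf\log^2d}{\tau_0}\le\frac{C\sqrt{d\log d}}m.$$
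The expected supremum of (S6) is therefore at most $Cd^2m\sqrt{d\log d}$. Take the square root and divide by $pN\asymp dm$. ∎

### S4 Proof of Theorem 1

For fixed admissible $Q$ and $\Theta\in\mathcal C$, put $\zeta_i=m^{-1}\|\sum_{j,k}Q_{ijk}\xi_{ijk}z_{jk}\|$, and collect these numbers for all three modes in a vector $\zeta$. With probability $1-O(1/d)$,
$$\|\zeta\|_\infty\le C\sigma\sqrt{\log d/m},\qquad\|\zeta\|\le C\sigma\sqrt{d/m}.\tag{S8}$$
The first bound is Bernstein's inequality with (A1). The second is Chebyshev's inequality for $\sum\zeta_i^2$, since the $\zeta_i$ of one mode are independent and $\mathbb E\zeta_i^4\le C\sigma^4/m^2$.

**Lemma S5.** *Let $\Theta,\Theta^\circ$ be as in Lemma S3, with $y=\|\Theta-\Theta^\circ\|$ below a small enough constant. With probability $1-o(1)$, the result $\bar\Theta$ of $K$ sweeps on fresh folds satisfies*
$$\|\bar\Theta-\Theta^\circ\|\le C(y+\sigma/\sqrt m),\qquad\|\bar\Theta-\Theta^\circ\|_\infty\le C(y+\sigma\sqrt{\log d/m}).$$

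*Proof.* Consider one sweep. If $E$ is supported on one row, then $\Gamma_\Theta(E)\le C\|E\|^2/d$. Lemma S3 thus gives $\sum_{j,k}Q_{ijk}z_{jk}z_{jk}^\top\succeq cm\mathbf I$, so (2) is $cm$-strongly convex. Its gradient at the feasible point $u_i^\circ$ is
$$\sum_{j,k}Q_{ijk}\{\Psi'(u_i^{\circ\top}z_{jk})-\Psi'(u_i^{\circ\top}z^\circ_{jk})-\xi_{ijk}\}z_{jk}.$$
Let $\mathbf e$ and $\mathbf e^+$ list the lengths of all row errors before and after the sweep. Coordinatewise,
$$\mathbf e^+\le C(B\mathbf e+\zeta),$$
where $B$ is the symmetric block matrix with zero diagonal blocks and off-diagonal blocks $G/m$.

By (A1), $B$ has row sums and norm at most 4. With (S8), this gives the first bound. It also keeps all $K$ iterates within $\varepsilon_1$ of $\Theta^\circ$, so Lemma S3 applies each time.

By (A3), $B=B'+B''$, where $B'$ has entries in $[0,1/d]$ and $\|B''\|\le3\log d/\sqrt m$. Suppose $\mathbf e\le x\mathbf 1+\mathbf s$ with $x\ge0$ and $\mathbf s\ge0$. Then $\mathbf e^+\le x^+\mathbf 1+\mathbf s^+$, where
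$$x^+=C(x+\|\mathbf s\|/\sqrt d+\|\zeta\|_\infty),\qquad\mathbf s^+=C|B''\mathbf s|.$$
Start from $x=0$ and $\mathbf s=\mathbf e$, so that $\|\mathbf s\|=y\sqrt d$. After $K$ sweeps, $x\le C(y+\sigma\sqrt{\log d/m})$. Moreover $\|\mathbf s\|\le(Cd^{-a/2}\log d)^Ky\sqrt d\le y$, because $Ka>1$. ∎

We now prove the theorem. Put $y=\mathrm{err}(\Theta^{\rm init})$. Lemma S1(c) gives a version $\Theta^\circ$ within $Cy$ of $\Theta^{\rm init}$, with entries at most $3\mu^3$. Lemma S5 then applies to $\Theta^{(0)}$.

Multiply $V^\circ_{\cdot r}$ by $\|V^{(0)}_{\cdot r}\|^2/(V^{(0)\top}_{\cdot r}V^\circ_{\cdot r})$, treat $W^\circ$ likewise, and compensate in $U^\circ$. These factors are $1+O(\|\Theta^{(0)}-\Theta^\circ\|)$. If $\varepsilon_0$ is small relative to $r_0$, the new version satisfies
$$\Theta^\circ\in\mathcal B,\qquad\Gamma_{\Theta^{(0)}}(\Theta^\circ-\Theta^{(0)})=0,\qquad\|\Theta^{(0)}-\Theta^\circ\|\le C(y+\sigma/\sqrt m).$$

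*Curvature.* For $\Theta\in\mathcal B$ and $X=X(\Theta)$,
$$\nabla^2\ell(\Theta)[E,E]=\langle Q/p,\Psi''(X)\dot X_\Theta(E)^2\rangle+2\Gamma_{\Theta^{(0)}}(E)+\langle Q/p,\{\Psi'(X)-\Psi'(X^*)-\xi\}\ddot X_\Theta(E)\rangle.$$
Let $q_{ijk}^2=\|\alpha_i\|^2+\|\beta_j\|^2+\|\gamma_k\|^2$. By (A1), $\langle Q/p,q^2\rangle\le C\|E\|^2$. Entrywise,
$$|\dot X_\Theta(E)|\le Cq,\quad|\dot X_\Theta(E)-\dot X_{\Theta^{(0)}}(E)|\le Cr_0q,\quad|\ddot X_\Theta(E)|\le Cq^2,\quad|X-X^*|\le Cr_0.$$
The term containing $\xi$ is at most $C\|Q\xi\|_\diamond\|E\|^2/m$ in absolute value. By Lemma S4(a) and (3), this is $o_P(1)\|E\|^2$, uniformly on $\mathcal B$. Apply Lemma S3 at $\Theta^{(0)}$ and choose $r_0$ small relative to $c_1$. With probability $1-o(1)$,
$$c\|E\|^2\le\nabla^2\ell(\Theta)[E,E]\le C\|E\|^2\quad\text{for all }\Theta\in\mathcal B\text{ and all }E.\tag{S9}$$

*Statistical error.* The penalty has zero gradient at $\Theta^\circ$. So (S8), applied at $\Theta^\circ$, gives $|\nabla\ell(\Theta^\circ)[E]|\le C\sigma\|E\|/\sqrt m$. By (S9), the minimizer $\Theta^\dagger$ of $\ell$ on $\mathcal B$ satisfies
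$$\|\Theta^\dagger-\Theta^\circ\|\le C\sigma/\sqrt m,\qquad\ell(\Theta^{(0)})-\ell(\Theta^\dagger)\le C(y^2+\sigma^2/m).$$

*Computational error.* We use the usual argument for block coordinate descent. Put $\Delta_t=\ell(\Theta^{(t)})-\ell(\Theta^\dagger)$ and $s_t=\|\Theta^{(t+1)}-\Theta^{(t)}\|$. Strong convexity in each block gives $\Delta_t-\Delta_{t+1}\ge cs_t^2$. The set $\mathcal B$ is a product over the blocks. The three block optimality conditions and the upper bound in (S9) therefore give
$$\nabla\ell(\Theta^{(t+1)})[\Theta^{(t+1)}-\Theta^\dagger]\le Cs_t\|\Theta^{(t+1)}-\Theta^\dagger\|.$$
By (S9), the left side is at least $\Delta_{t+1}+c\|\Theta^{(t+1)}-\Theta^\dagger\|^2$. Hence $\Delta_{t+1}\le Cs_t^2\le C(\Delta_t-\Delta_{t+1})$. So $\Delta_t\le\rho^{2t}\Delta_0$ for a constant $\rho<1$, and
$$\|\Theta^{(t)}-\Theta^\circ\|\le C\rho^ty+C\sigma/\sqrt m.$$
This is the first claim. If $\rho^t\le\sigma/\sqrt m$, Lemma S5 on the last $K$ folds gives (4). ∎

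### S5 Proof of Theorem 2

Tensors in $\mathcal F$ have entries in $[-1,1]$. The set $\mathcal F$ contains every rank-one tensor whose three vectors have entries in $[-1,1]$. It is also closed under entrywise multiplication by such tensors, as one sees by rescaling $x_{ij}$ and $y_k$.

Take $a=1/2$. Lemmas S2 and S4(b) and Markov's inequality show that $(Q^*,H^*/T)$ is feasible in step 1 with probability $1-o(1)$. First-order optimality of $H$ in the direction of this point gives
$$\langle H^*,1/(h+H)\rangle\le T.\tag{S10}$$
The chosen $Q$ depends only on the mask, so Lemma S4(b) also gives $\mathcal N(Q\xi/p)=O_P(\log^{-1/4}d)$.

Round the rows of $\Theta^*$ to $\mathbb G$, obtaining $\Theta^h$ and $X^h=X(\Theta^h)$. The tensor $Z^h=H\Psi'(X^h)$ is feasible in step 2, and
$$QY/p-Z^h=Q\xi/p+(Q/p)\{\Psi'(X^*)-\Psi'(X^h)\}+(Q/p-H)\Psi'(X^h).$$
By (A1), the second term has $\mathcal N$-norm at most $Ch$. The third has norm at most $C|\mathbb G|^3/\log d$, because $\Psi'(X^h)$ is constant on each of $|\mathbb G|^3$ product sets. Therefore
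$$\mathcal N(Z-Z^h)\le Ch+o_P(1),\tag{S11}$$
where $C$ does not depend on $h$.

In step 3, consider the guess that agrees with $\Theta^h$ on the sampled indices, and let $(U,V,W)$ be its candidate. For each $i$, compare the sample average of $\Phi_{ijk}(u,v^h_j,w^h_k)$ with its average over all $(j,k)$. The largest deviation over $u\in\mathbb G$ has expectation at most $C\sqrt{|\mathbb G|/n}=o(1)$. Hence $\Phi(U,V^h,W^h)\le\Phi(\Theta^h)+o_P(1)$.

The indices $k'_l$ are independent of $U$, so the same argument gives $\Phi(U,V,W^h)\le\Phi(U,V^h,W^h)+o_P(1)$. The last update and the final selection cannot increase $\Phi$. Thus $\Phi(\Theta^{\rm init})\le\Phi(\Theta^h)+o_P(1)$.

With $X=X(\Theta^{\rm init})$, strong convexity of $\Psi$ gives
$$\Phi(\Theta^{\rm init})-\Phi(\Theta^h)\ge c\langle H,(X-X^h)^2\rangle-2R\mu^3\mathcal N(Z-Z^h).$$
Put $\Delta=X-X^*$. By (S11), $\langle H,\Delta^2\rangle\le Ch+o_P(1)$. Since $\Delta$ is bounded, (5), Cauchy–Schwarz and (S10) yield
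$$\kappa\|\Delta\|^2\le C\langle H^*,|\Delta|\rangle\le C\sqrt T\,\langle h+H,\Delta^2\rangle^{1/2}\le C\sqrt h+o_P(1).$$
For small $h$, Lemma S1(c) gives $\mathrm{err}(\Theta^{\rm init})\le\varepsilon_0$ with probability $1-o(1)$.

For the last assertion, replace $\mathcal F$ by the rank-one tensors described above. Hoeffding's inequality over at most $2^{3d}$ sign patterns gives $\mathbb E\mathcal N(Q\chi/p)\le C/\sqrt m$. This replaces Lemma S4(b), and the proof then goes through under (3). ∎

### S6 Proofs of the propositions

**Proposition 1.** Adding $\theta=o(1)$ to any entries of the first column of $U^*$ preserves the conditions. Each changed entry contributes at most $Cm\theta^2/\sigma^2$ to the Kullback–Leibler divergence.

The Varshamov–Gilbert bound gives $e^{cd}$ sets of rows whose tensors are pairwise $c\theta$ apart in $\|\cdot\|$. Fano's inequality applies when $\theta$ is a small multiple of $\sigma/\sqrt m$. Changing one row at a time gives $d_1$ tensors that are pairwise $c\theta$ apart in maximum norm. Fano's inequality then applies when $\theta$ is a small multiple of $\sigma\sqrt{\log d/m}$. ∎

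**Proposition 2.** (i) Let all dimensions equal an even $d$, and let half of the $s_i$ be $1$ and half $-1$. Put
$$L=\tfrac14\log d,\qquad\mathcal X^*_{ijk}=Ls_is_j,\qquad b_1^*=20,\qquad b_0^*=-20L.$$
For the second tensor, multiply the positive entries of the first factor by $1.1$, and divide the positive entries of the second factor by $1.1$.

Where $s_i=s_j$, both tensors equal $L$ and $\mathcal P=1/2$. Elsewhere both are negative and $\mathcal P\le d^{-5}$. The two laws of the data are thus within $d^{-2}$ in total variation. The normalized first factors are more than $0.04$ apart, so Le Cam's two-point bound gives the stated error.

It remains to check the conditions of Zhang et al. (2025). The responses are bounded, the unit factors have entries $O(d^{-1/2})$, and $|b_0^*|\asymp\lambda/d^{3/2}$ with $\lambda\asymp d^{3/2}\log d$. All slice averages of $\mathcal P$ and of $\mathcal P(1-\mathcal P)$ are at least $1/8$. Also $\psi'\le1$ and $d^{-0.275}/4\le\psi''\le1/4$ at every entry. Their lower bounds on the slice averages therefore tend to zero, and their signal condition asks only for $\lambda\gtrsim d^{1.3}\log^2d$. The first parameter is within $0.05$ of the second in their metric, so it is a warm start for both. Their stated statistical error is $O(1/d)$, which contradicts the two-point bound.

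(ii) Let the first two factors be equally spaced in $(-1,1)$, symmetric and nonzero. Let the third be equally spaced in $(1,2)$, and take $g(x)=1\{x>0\}$. Condition 3 holds with $p=1$ and $\delta=1/2$. The rescaling in (i) leaves the law of the data unchanged and moves the tensor by a constant relative amount. ∎

**Proposition 3.** Use the parameter $(b_0,Lb_1)$ and the covariate $\hat X=X(\hat\Theta)$. On the unit ball around the truth, all logistic variances are of order $p$. The second moment matrix of $(1,\hat X)$ is bounded below, by (4) and the variance assumption. So the negative log-likelihood divided by $pN$ is $c$-strongly convex on this ball, and it suffices to bound its gradient at the truth. That gradient has three parts.

The change in fitted probabilities from using $\hat X$ in place of $X^*$ contributes at most $C|b_1^*|L\|\hat X-X^*\|\le C|b_1^*|L\sigma/\sqrt m$.

The terms $p^{-1}\langle\mathcal D-\mathcal P,1\rangle$ and $p^{-1}\langle\mathcal D-\mathcal P,X^*\rangle$ are $O_P((dm)^{-1/2})$.

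For the last part, apply Lemma S4(a) at level $\max(p,\max\mathcal P)\asymp p$, where the ideal weights of the folds sum to $\mathcal D$. This gives $\|\mathcal D-\mathcal P\|_\diamond=O_P(\sqrt m\log^2d)$. Telescoping $\hat X-X^*$ over the three factors,
$$p^{-1}|\langle\mathcal D-\mathcal P,\hat X-X^*\rangle|\le\frac Cm\|\mathcal D-\mathcal P\|_\diamond\|\hat\Theta-\Theta^\circ\|=O_P\Big(\frac{\sigma\log^2d}m\Big).$$
This is $o_P(m^{-1/2})$ by (3). ∎

## References

- Agarwal, A., Dahleh, M., Shah, D. and Shen, D. (2023). Causal matrix completion. *COLT*.
- Arora, S., Karger, D. and Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58.
- Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *COLT*.
- Bhattacharya, S. and Chatterjee, S. (2022). Matrix completion with data-dependent missingness probabilities. *IEEE Trans. Inf. Theory* 68.
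- Bishop, W. and Yu, B. (2014). Deterministic symmetric positive semidefinite matrix completion. *NeurIPS*.
- Cai, C., Li, G., Poor, H. V. and Chen, Y. (2022). Nonconvex low-rank tensor completion from noisy data. *Oper. Res.* 70.
- Chen, X., Niu, X., Xu, G. and Zhu, J. (2026). Noisy matrix completion under informative missingness. arXiv:2610.04859.
- Cheng, Y. and Ge, R. (2018). Non-convex matrix completion against a semi-random adversary. *COLT*.
- de la Peña, V. and Giné, E. (1999). *Decoupling: From Dependence to Independence*. Springer.
- Hsieh, J.-T., Kothari, P. and Mohanty, S. (2023). A simple and sharper proof of the hypergraph Moore bound. *SODA*.
- Jain, P. and Oh, S. (2014). Provable tensor factorization with missing data. *NeurIPS*.
- Kelly, F. (1997). Charging and rate control for elastic traffic. *Eur. Trans. Telecommun.* 8.
- Liu, H., Wang, P., Huang, L., Qu, Q. and Balzano, L. (2024). Symmetric matrix completion with ReLU sampling. *ICML*.
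- Ma, W. and Chen, G. H. (2019). Missing not at random in matrix completion. *NeurIPS*.
- Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv preprint.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*.
- Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.* 49.
- Yang, C., Ding, L., Wu, Z. and Udell, M. (2021). TenIPS: inverse propensity sampling for tensor completion. *AISTATS*.
- Zhang, M., Cai, B., Sun, W. W. and Zhang, J. (2025). Generalized tensor completion with non-random missingness. arXiv:2509.06225.
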